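# How Many Messages Does a Team Need to Randomize Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Signal Learning (SL), memoryless agents broadcast messages, and each acts on its observation and on every message except its own. Kasai, Kobayashi and Shinohara showed that one message per observation suffices for optimality when the joint observation determines the state. Otherwise the team may have to randomize in a correlated way, and we ask how many messages this takes. Consider $n$ agents with $w$ observations and $k$ actions each. For a fixed horizon, the minimum size of the message set that approaches the value of a centralized memoryless controller as $n\to\infty$ is exactly $w+1$. The minimum size that approaches its joint action distributions is exactly $w(k+1)$. At these sizes the worst-case errors are $\Theta(\sqrt{\log n/n})$ and $\Theta(\sqrt{\log k/n})$, respectively, where the first worst case also ranges over $k$. Larger message sets improve them by at most a constant factor.

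## 1 Introduction

Kasai, Kobayashi and Shinohara [1] studied the message sets that memoryless agents need in the Dec-POMDP-Com model [2]. Their sufficient size for SL is the number of observations. It lets a team play any deterministic function of the joint observation. Under partial observability, however, good memoryless policies may have to be random [3], and the proof of Fact 2 in [1] already appeals to random moves. A team may also need correlated randomness, which is usually supplied by an external device [4].

Messages could replace that device, but SL has an obstacle: *an agent does not receive its own message*. A broadcast coin is known to everybody except the agent who tossed it. We determine what this obstacle costs, and how many messages are needed to reduce the loss to that cost.

The closest earlier work concerns parties who see subsets of independent random sources. If no source reaches everybody, perfect agreement on a random value is impossible [5, 6]. Three SL agents with a fixed observation form the *triangle network*. Rosset, Gisin and Wolfe [7] bounded the source alphabets needed for the distributions that a network can generate exactly, and [8] maps the symmetric binary triangle numerically. Kurri, Prabhakaran and Sarwate [9] study communication rates when a coordinator assists the sampling. We approximate *every* distribution, in one round and without a coordinator, using alphabets that do not grow with $n$.

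When messages are fair bits, agreement is closely related to the *integrity* of the hypercube. The best bounds known to us for its normalized value are $\Omega(1/\sqrt n)$ [10] and $O(\sqrt{\log n/n})$ [11]. Our lower bound matches the latter and holds for arbitrary product distributions.

Our constructions borrow the choice of a nearest random center (compare [11, 12]), Newman's subsampling of shared randomness [13], and the interval algorithm of Han and Hoshi [14]. The lower bound for unlimited messages uses a varying exponent, as in Gross's proof of hypercontractivity [15], and reveals coordinates in random order, as in [16].

Section 2 recalls the model, and Section 3 defines randomized SL and two measures of error. Section 4 proves the results. Section 5 treats two agents and the hypercube, and Section 6 lists open questions.

## 2 Dec-POMDP-Com

**Definition 1 (Dec-POMDP-Com).** A Dec-POMDP-Com has agents $1,\dots,n$, with $n\ge2$, a finite state set, and a given initial state and initial joint observation. Agent $i$ has finite sets $\Omega_i$, $A_i$ and $M_i$ of observations, actions and messages. At each step $t=0,\dots,T$, the agents observe, broadcast messages simultaneously, and act. The state and the joint action determine the law of the next state, the next joint observation and the reward. The *value* of a policy is its expected total discounted reward.

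As in [1], the message cost is constant, so we omit it. We call the model *normalized* if the total discounted reward of every run lies in $[0,1]$.

Bold letters denote joint objects, and $\boldsymbol m_{-i}$ is the joint message without $m_i$. We write $[N]=\{1,\dots,N\}$, and $d_{TV}$ is total variation distance.

## 3 Randomized Communication Codes

### 3.1 Signal Learning with Randomization

**Definition 2 (Randomized Policy on SL).** Agent $i$ draws its message from a distribution $\delta_i^M(\cdot\mid o_i)$ and its action from a distribution $\delta_i^A(\cdot\mid o_i,\boldsymbol m_{-i})$. All draws use fresh independent randomness.

**Definition 3 (Joint Rule).** A *joint rule* $p$ assigns to each joint observation $\boldsymbol o$ a distribution $p(\cdot\mid\boldsymbol o)$ on joint actions.

A joint rule is a centralized memoryless controller. Every policy $\boldsymbol\delta$ on SL induces a joint rule $p_{\boldsymbol\delta}$ with the same value, so the best joint rule is an upper benchmark for SL.

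If agents also received their own messages, large message sets would induce every joint rule exactly. Everybody would send its observation, and agent 1 would add a random table of joint actions.

### 3.2 Errors in Value and in Distribution

Below, $\boldsymbol\delta$ ranges over randomized policies on SL with $|M_i|\le q$ for all $i$. The choice $q=\infty$ permits all finite message sets.

**Definition 4 (Value Loss).** Fix $w\ge1$ and $T\ge2$. The *value loss* $L(n,q)$ is the supremum of
$$\sup_p V_p-\sup_{\boldsymbol\delta}V_{\boldsymbol\delta}$$
over normalized Dec-POMDP-Coms with $n$ agents, horizon $T$ and $\Omega_i\subseteq[w]$. Here $V$ denotes value, and the state and action sets are unrestricted.

**Definition 5 (Distribution Error).** Fix $|\Omega_i|=w\ge1$ and $|A_i|=k\ge2$. The *distribution error* is
$$D(n,q)=\sup_p\ \inf_{\boldsymbol\delta}\ \max_{\boldsymbol o}\ d_{TV}\big(p(\cdot\mid\boldsymbol o),p_{\boldsymbol\delta}(\cdot\mid\boldsymbol o)\big).$$

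Restricting Definition 5 to optimal rules would change nothing.

**Fact 1.** *Every joint rule $p$ is the unique optimal joint rule of some deterministic Dec-POMDP-Com.*

*Proof:* Present each joint observation $\boldsymbol o$ twice in a row. Pay $2p(\boldsymbol a\mid\boldsymbol o)$ for the first joint action $\boldsymbol a$, and pay $-1$ if the second repeats it. Scale the rewards to cancel the discount. A rule $p'$ then has value $\|p\|_2^2-\|p-p'\|_2^2$. ■

## 4 Theoretical Analysis

We first give sufficient sizes, then show that they cannot be lowered, and finally bound what unlimited messages can do. Both constructions use elections in which no voter needs to know its own vote.

**Lemma 1.** *Let $S_1,\dots,S_N$ be independent $\mathrm{Bin}(\ell,1/2)$ variables, with $N\ge2$ and $\ell\ge1$. Except with probability $4\sqrt{2\ln(2N)/\ell}$, one of them exceeds all the others by at least 2.*

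*Proof:* For $S\sim\mathrm{Bin}(\ell,1/2)$, the identity $(2j-\ell)\binom\ell j=j\binom\ell j-(j+1)\binom\ell{j+1}$ telescopes to
$$\ell\Pr[S=s]=\mathbb E\big[(2S-\ell)(\mathbf 1_{S\ge s}+\mathbf 1_{S>s})\big].$$
Say that $c$ wins if it is the least index of a maximum. Given the other scores, this event has the form $S_c\ge t_c$, and a win by less than 2 requires $S_c\in\{t_c,t_c+1\}$. So $c$ wins by less than 2 with probability at most $(4/\ell)\,\mathbb E[|2S_c-\ell|\mathbf 1_{c\text{ wins}}]$.

Sum over $c$ and apply the standard subgaussian bound $\mathbb E\max_c|2S_c-\ell|\le\sqrt{2\ell\ln(2N)}$. ■

For the value, one extra message is enough.

**Theorem 1.** *For fixed $w$ and $T$, we have $L(n,w+1)=O(\sqrt{\log n/n})$.*

*Proof:* Fix a joint rule $p$, let $n$ be large, and put $N=n^3$. Choose the following data independently:

- a uniform $u_i\in[w]$ for each agent $i$;
- a uniform center $y_c\in\{0,1\}^n$ for each $c\in[N]$;
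- a table entry $\boldsymbol a(\boldsymbol o,c)\sim p(\cdot\mid\boldsymbol o)$ for each $\boldsymbol o$ and $c$.

Agent $i$ sends $o_i$. If $o_i=u_i$, it is a *voter* and attaches a fresh fair bit. This uses at most $w+1$ messages, and everybody learns $\boldsymbol o$.

The score of $c$ is the number of voters $i$ whose bit equals $y_{c,i}$. Each agent finds a maximizer $c$ of the scores, omitting its own vote, and plays its part of $\boldsymbol a(\boldsymbol o,c)$. Let $Z_t$ be the least maximizer of the full scores at step $t$. If its margin is at least 2, all agents find $Z_t$.

Generate a run of $p$ independently of the $u_i$, the centers and the bits, and define the $Z_t$ along this run. Expose each table entry only when it is first consulted. The policy can then be coupled to follow this run whenever all margins are at least 2 and $Z_0,\dots,Z_T$ are distinct, because each consulted entry is a fresh sample. It remains to bound the probability that these conditions fail.

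Condition on the run of $p$. The number $\ell$ of voters at a step is $\mathrm{Bin}(n,1/w)$. By Chebyshev's inequality, $\ell\ge n/(2w)$ except with probability $4w/n$. Fix the $u_i$ so that this holds at every step. The scores at a step are independent $\mathrm{Bin}(\ell,1/2)$ variables, so Lemma 1 bounds the probability of a small margin.

For repetitions, let $t'<t$ and let $S$ have the law of a score at step $t$. Let $s$ be least with $\Pr[S\ge s]\le1/n$. Since $2^{-\ell}\le1/n$, we have $1\le s\le\ell$. Hence
$$\Pr[S\ge s]\ge\frac{\Pr[S\ge s-1]}{\ell+1}\ge\frac1{2n^2}.$$
The bits at step $t$ are fresh, so the score of $Z_{t'}$ reaches $s$ with probability at most $1/n$. No score reaches $s$ with probability at most $e^{-n/2}$. Thus $\Pr[Z_t=Z_{t'}]\le1/n+e^{-n/2}$.

Averaged over the data, the loss is therefore at most
$$(T+1)\left(\frac{4w}n+8\sqrt{\frac{w\ln(2n^3)}n}\right)+(T+1)^2\left(\frac1n+e^{-n/2}\right).$$
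Some fixed choice of the data does at least as well. ■

Reproducing the distribution is harder. A joint action can have $n\log_2 k$ bits of entropy, far more than these elections can supply reliably. We elect only a few digits, and get the rest from agents whose actions are already settled.

**Lemma 2.** *Suppose $\ell\ge1$ agents send independent uniform digits $x_i\in\mathbb Z_d$, where $d\ge2$. There is an exactly uniform function $Z(\boldsymbol x)\in\mathbb Z_d$ that all $\ell$ agents compute correctly from the digits they receive, except with probability $4\sqrt{2\ln(2d)/\ell}$.*

*Proof:* For functions $h_i:\mathbb Z_d\to\{0,1\}$, put $S_c=\sum_i h_i(x_i-c)$. If the $h_i$ are independent and uniformly random, the scores satisfy the hypothesis of Lemma 1. Fix functions for which its conclusion holds over the choice of $\boldsymbol x$.

Let $Z$ be the first maximizer in the order $x_1,x_1+1,\dots$. Adding 1 to all digits adds 1 to $Z$, so $Z$ is uniform. When the margin is at least 2, omitting one agent's term leaves $Z$ as the unique maximizer. ■

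**Theorem 2.** *For every integer $d\ge k+1$,*
$$D(n,wd)\le100\sqrt{\frac{\ln(2d)}n}+kd\left(\frac kd\right)^{\lfloor n/2\rfloor}.$$
*The communication policy does not depend on the target rule.*

*Proof:* Agent $i$ sends $o_i$ and a uniform digit $x_i\in\mathbb Z_d$. Everybody learns $\boldsymbol o$, so we fix it and write $p$ for the target distribution.

Put $h=\lfloor n/2\rfloor$. Among agents $h+1,\dots,n$, choose disjoint groups $G_1,G_2,\dots$ of sizes $\lfloor n/2^{j+1}\rfloor$, for as long as these sizes are positive. Lemma 2 gives a digit $Z_j$ from $G_j$. The variables $x_1,\dots,x_h,Z_1,Z_2,\dots$ are independent and uniform. Agents outside $G_j$ know $Z_j$, and some member of $G_j$ misreads it with probability at most
$$e_j=4\sqrt{2^{j+3}\ln(2d)/n}.$$
For the first $j$ without a group, $e_j\ge1$.

Cut $[0,1)$ into intervals of lengths $p(\boldsymbol a)$, in lexicographic order. Merging intervals with the same prefix $(a_1,\dots,a_i)$ gives a partition $\mathcal P_i$ into at most $k^i$ intervals.

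The following procedure maintains an interval $\Lambda$, initially $[0,1)$. To *read* a digit, it splits $\Lambda$ in proportion to the conditional law of that digit given all digits read so far, and keeps the indicated piece. Thus $|\Lambda|$ is the probability of the current transcript, and mutually exclusive transcripts have disjoint intervals. Stage $i=1,\dots,n$ is:

1. If $i>1$, read $x_{i-1}$.
2. While $\Lambda$ is not inside a cell of $\mathcal P_i$: if $i>h$, abort; otherwise request and read the next unread $Z_j$, aborting if it does not exist.
3. Output the last action $a_i$ of the prefix whose cell contains $\Lambda$.

Agent $i$ simulates stages $1,\dots,i$ with its estimates of the $Z_j$ and plays $a_i$. If its simulation breaks down, it acts arbitrarily. These stages never read $x_i$.

The true procedure outputs each $\boldsymbol a$ with probability at most $p(\boldsymbol a)$. So the total variation error is at most the probability that it aborts or requests a digit that somebody misreads.

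If $Z_j$ is requested at stage $i\le h$, then $|\Lambda|=d^{-(i+j-2)}$, and the interior of $\Lambda$ contains one of the fewer than $k^i$ cut points of $\mathcal P_i$. Therefore
$$\Pr[Z_j\text{ is requested}]\le\sum_{i\ge1}k^id^{-(i+j-2)}=\frac{k\,d^{2-j}}{d-k}\le d^{3-j}.$$
This event depends only on $x_1,\dots,x_h,Z_1,\dots,Z_{j-1}$, so it is independent of the digits of $G_j$. Since $d\ge3$, misread or missing digits contribute at most
$$\sum_{j\ge1}e_j\min(1,3^{3-j})\le100\sqrt{\ln(2d)/n}.$$

At a stage $i>h$, the transcript includes $x_1,\dots,x_{i-1}$, so $|\Lambda|\le d^{-(i-1)}$. Counting cut points again, these stages abort with total probability at most $\sum_{i>h}k^id^{-(i-1)}\le kd(k/d)^h$. ■

We next show that neither size can be reduced by one.

**Definition 6 (Cooperative Naming Problem).** Step 0 ignores the actions and draws $\boldsymbol o$ uniformly from $[w]^n$. At steps 1 and 2, agent $i$ observes $o_i$. An action consists of a guess of $\boldsymbol o$ and a name in $[N]$. The total discounted reward is 1 if the following conditions all hold, and 0 otherwise:

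- all guesses at steps 1 and 2 are correct;
- all agents choose the same name within each of these steps;
- the names at the two steps differ.

A joint rule achieves value $1-1/N$ by choosing a common uniform name.

**Theorem 3.** *For all $n\ge2$, we have $L(n,w)\ge1/14$.*

*Proof:* Suppose a policy with at most $w$ messages has value $1-\eta$ in the naming problem. The observation and private coins of agent 1 are independent of $(\boldsymbol o_{-1},\boldsymbol m_{-1})$. Fixing them suitably gives a deterministic decoder from $\boldsymbol m_{-1}$ to $\boldsymbol o_{-1}$ with error at most $\eta$.

The decoder's domain has at most $w^{n-1}$ points, and its image has at least $(1-\eta)w^{n-1}$. So at most an $\eta$ fraction of the values of $\boldsymbol o_{-1}$ have several preimages. Hence $\boldsymbol m_{-1}$ is the same at steps 1 and 2 with probability at least $1-3\eta$. The same holds for $\boldsymbol m_{-2}$, so the whole joint message repeats with probability at least $1-6\eta$.

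Condition on $\boldsymbol o$ and on a repeated joint message. Exchanging the two names chosen by agent 2 preserves probabilities and turns every success into a failure. Thus $1-\eta\le6\eta+1/2$, that is, $\eta\ge1/14$. Let $N\to\infty$. ■

For the distribution error, counting does not suffice, because $k$ messages per observation already give as many joint messages as joint actions. The obstruction is that a nearly flat product distribution cannot have many light atoms at each of many different scales.

**Lemma 3.** *For every integer $B\ge2$ there is $c>0$ such that every sufficiently large finite set $X$ carries a distribution $\mu$ with the following property. Let $\nu$ be a product distribution on $Y=\prod_iY_i$, where $|Y_i|\le B$ and $|Y|=B|X|$. Then the image of $\nu$ under any map $g:Y\to X$ is at distance at least $c$ from $\mu$.*

*Proof:* We choose $J$ and $R$ below, depending only on $B$. Put $\eta_j=e^{-5Rj}$ and $c=\eta_J/(48J)$. Take disjoint sets $X_1,\dots,X_J\subset X$ of size $\lfloor|X|/(2J)\rfloor$. Give each point of $X_j$ mass $\eta_j/|X|$, and spread the remaining mass evenly over the other points. Every mass is at most $2/|X|$, and $\mu(X_j)\ge\eta_j/(4J)$.

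Suppose the distance is below $c$. Call $y$ *heavy* if $\nu(y)>2\mu(g(y))$. Heavy points have total mass at most $2c\le1/2$. Let $f=\prod_if_i$ be the density of $\nu$ relative to the uniform measure on $Y$, and take expectations under that uniform measure.

Points that are not heavy have $f\le4B$, so $\mathbb E\sqrt f\ge1/(4\sqrt B)$. Since $\mathbb E\sqrt{f_i}=1-\frac12\mathbb E(\sqrt{f_i}-1)^2$, we get
$$\sum_i\mathbb E(\sqrt{f_i}-1)^2\le C_1:=2\ln(4\sqrt B).$$
Call $i$ *exceptional* if $f_i$ takes a value below $1/4$. There are at most $4BC_1$ such indices. Write $\ln f=U+W$, where $U$ collects the exceptional terms. Then $U$ takes at most $B^{4BC_1}$ values, possibly including $-\infty$.

For $x\in[1/4,B]$, both $(\ln x)^2$ and $|\ln x-(x-1)|$ are $O_B((\sqrt x-1)^2)$. As $\mathbb Ef_i=1$, this bounds the variance and the mean of $W$. So $\mathbb EW^2\le C_2$, with $C_2$ depending only on $B$. Choose an integer $J>B^{4BC_1}$, and then $R\ge\ln(16BJ)$ with $C_2/R^2<1/(16BJ)$.

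Fix $j$. The points mapped into $X_j$ that are not heavy have $f\le2B\eta_j$ and total $\nu$-mass at least $\eta_j/(4J)-3c$. Points with $f<\eta_j/(16J)$ have total mass at most $\eta_j/(16J)$. Hence the set
$$\{y:\ \eta_j/(16J)\le f(y)\le2B\eta_j\}$$
has $\nu$-mass at least $\eta_j/(8J)$, and so uniform measure at least $1/(16BJ)$.

By Markov's inequality, this set contains a point with $|W|\le R$. At that point $|U-\ln\eta_j|\le2R$. These $J$ ranges for $U$ are disjoint, which contradicts the choice of $J$. ■

**Theorem 4.** *For fixed $w$ and $k$, we have $\liminf_{n\to\infty}D(n,w(k+1)-1)>0$.*

*Proof:* Identify $\Omega_i$ with $\mathbb Z_w$ and $A_i$ with $\mathbb Z_k$. We may assume $|M_i|=q=w(k+1)-1$. Let $X$ be the set of vectors $(a_2,\dots,a_n)$ with sum zero, and take $\mu$ and $c$ from Lemma 3 with $B=qk$.

In the target rule, agents $2,\dots,n$ play according to $\mu$. Agent 1 plays 1 if $o_1=o_2+\dots+o_n$, and 0 otherwise. Suppose a policy has error at most $\eta\le1/(2w)$ at every joint observation.

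We first find a joint observation at which few messages are used. For $i\ge2$, assign each message to an observation under which it is most likely. Some observation $u_i$ receives at most $k$ messages. Extend these to a set $Y_i\subseteq M_i$ of size $k$. We claim that
$$\sum_{i\ge2}\delta_i^M(M_i\setminus Y_i\mid u_i)\le2w^2\eta.\tag{1}$$
For $w=1$ the sum is zero. Otherwise choose $v_i\ne u_i$ to maximize the overlap
$$\omega_i=\sum_m\min\{\delta_i^M(m\mid u_i),\delta_i^M(m\mid v_i)\}.$$
The $i$th term of (1) is at most $w\omega_i$.

Draw $o_1$ uniformly from $\mathbb Z_w$ and each other $o_i$ uniformly from $\{u_i,v_i\}$, independently. We can generate $m_i$ so that with probability $\omega_i$, independently of $o_i$, it comes from the common part of the two distributions. Call $i$ *erased* in that case. An erased $o_i$ remains uniform given the erasures, all messages and all other observations. If there is an erasure, agent 1 therefore errs with probability at least $(2/w)(1/2)$. So $1-e^{-\sum_i\omega_i}\le w\eta$. This gives $\sum_i\omega_i\le2w\eta$ and proves (1).

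Now fix $\boldsymbol o=(0,u_2,\dots,u_n)$. By (1), the law of $\boldsymbol m$ is within $2w^2\eta$ of a product distribution $\nu$ on $M_1\times Y_2\times\dots\times Y_n$. This set has size $B|X|$.

It remains to remove private randomness. Given $\boldsymbol m$, let $\boldsymbol b,\boldsymbol b'$ be independent samples of $(a_2,\dots,a_n)$, and put $\xi(\boldsymbol m)=\Pr[\boldsymbol b\notin X]$. Form $\boldsymbol b''$ by taking each coordinate from $\boldsymbol b$ or $\boldsymbol b'$ by a fair coin. The coordinates are independent given $\boldsymbol m$, so $\boldsymbol b''$ has the law of $\boldsymbol b$.

If $\boldsymbol b\ne\boldsymbol b'$, the sums of $\boldsymbol b$ and $\boldsymbol b''$ differ with probability at least $1/2$, and then one of these two vectors lies outside $X$. Hence $\Pr[\boldsymbol b\ne\boldsymbol b']\le4\xi(\boldsymbol m)$. It follows that some point $g(\boldsymbol m)\in X$ has conditional probability at least $1-5\xi(\boldsymbol m)$.

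Since $\mathbb E\xi\le\eta$, the image of $\nu$ under $g$ is within $(6+2w^2)\eta$ of $\mu$. Lemma 3 gives $\eta\ge c/(6+2w^2)$. ■

The next lemma limits all message sets, however large.

**Lemma 4.** *Let $m_1,\dots,m_n$ be independent finite random variables, and let $2\le b\le2n^{1/3}$. For each $i$, let $g_i\in[b]$ be a function of $\boldsymbol m_{-i}$. Suppose each event $E_z=\{g_1=\dots=g_n=z\}$ has probability at most $b^{-1/2}$. Then the probability $\varepsilon$ that the $g_i$ are not all equal satisfies*
$$\varepsilon\ge\frac1{200}\sqrt{\frac{\ln b}n}.$$

*Proof:* Suppose not. Then $b\varepsilon\le b^{3/2}/(200\sqrt n)<0.02$.

Reveal the messages in a uniformly random order. When $s$ messages remain hidden, let $\pi_s(z)$ be the conditional probability of $E_z$, and put
$$\varepsilon_s=1-\sum_z\pi_s(z),\qquad Q_s=\sum_z\pi_s(z)^2.$$
Both $\pi_s(z)$ and $\varepsilon_s$ are martingales as $s$ decreases.

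Suppose $m_i$ is revealed next, and let $\lambda(z)$ be the current conditional probability of $g_i=z$. Revealing $m_i$ does not change $\lambda$. Thus $\lambda$ dominates both $\pi_s$ and $\pi_{s-1}$, and
$$\pi_{s-1}(z)\le\lambda(z)\le\pi_s(z)+\varepsilon_s,\qquad\sum_z\big(\lambda(z)-\pi_{s-1}(z)\big)=\varepsilon_{s-1}.\tag{2}$$
Let $r=\min(n,\lceil14n/\ln b\rceil)$, so $r\le15n/\ln b$. We show that the outcome is still uncertain with $r$ messages left, and that $r$ messages cannot settle it.

*The first $n-r$ messages.* We claim that $\mathbb EQ_r\le3/4$. If $r=n$, this follows from $Q_n\le b^{-1/2}$. Otherwise $r\ge7$, and we put
$$\theta_s=\frac r{7s-6r}\qquad(r\le s\le n).$$
Fix $z$ and $s>r$, and suppose $\pi=\pi_s(z)$ is positive and at least $\varepsilon_s$. For a hidden index $i$, let $f_i$ be the factor by which revealing $m_i$ multiplies $\pi$. It has mean 1, and it lies in $[0,2]$ by (2).

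The function $f_i$ is also the density of $m_i$ after conditioning on $E_z$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_{i\text{ hidden}}\mathbb E[f_i\ln f_i]\le\ln(1/\pi).$$
For $0\le\theta\le1$ and $0\le f\le2$, we have
$$f^{1+\theta}-1-(1+\theta)(f-1)\le\theta(1+3\theta)(f\ln f-f+1).$$
Indeed, both sides and their first derivatives vanish at $f=1$, and the second derivatives are ordered because $(1+\theta)2^\theta\le1+3\theta$.

Take $\theta=\theta_{s-1}$ and average over the $s$ hidden indices. Conditionally on the past,
$$\mathbb E\,\pi_{s-1}(z)^{1+\theta}\le\pi^{1+\theta-\theta(1+3\theta)/s}\le\pi^{1+\theta_s}.\tag{3}$$
The last step uses $\theta-\theta_s=\theta(1+6\theta_s)/s$ and $\theta/\theta_s=1+7\theta/r\le2$.

Let $K_z$ be the event that $\pi_s(z)<\varepsilon_s$ for some $s>r$. By (3), the process $\pi_s(z)^{1+\theta_s}$, set to zero once this happens, is a supermartingale. Since $\theta_r=1$,
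$$\mathbb E[\pi_r(z)^2\mathbf 1_{K_z^c}]\le\pi_n(z)^{1+\theta_n}.$$
Optional stopping at the first such $s$ gives
$$\mathbb E[\pi_r(z)^2\mathbf 1_{K_z}]\le\mathbb E[\pi_r(z)\mathbf 1_{K_z}]\le\mathbb E[\varepsilon_r\mathbf 1_{K_z}]\le\varepsilon.$$
Now sum over $z$. As $\theta_n\ge r/(7n)\ge2/\ln b$, we obtain $\mathbb EQ_r\le e^{-1}+b\varepsilon<3/4$.

*The last $r$ messages.* Given the past and the next index, (2) yields
$$\mathbb E[Q_{s-1}-Q_s]=\sum_z\operatorname{Var}\pi_{s-1}(z)\le\mathbb E\sum_z\big(\lambda(z)-\pi_{s-1}(z)\big)^2\le\mathbb E\varepsilon_{s-1}^2.$$
Put $\tau=(8r)^{-1/2}$. Starting at $s=r$, stop when $\varepsilon_s>\tau$ or $s=0$. By Doob's inequality, the event $G$ of stopping with $\varepsilon_s>\tau$ has probability at most $\varepsilon/\tau$.

Outside $G$ we end with $\varepsilon_0=0$ and $Q_0=1$. The sum of $\varepsilon_{s-1}^2$ over the steps taken is at most $r\tau^2+\mathbf 1_G$. Therefore
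$$1-\frac\varepsilon\tau\le\mathbb EQ_{\rm stop}\le\frac34+\frac18+\frac\varepsilon\tau.$$
So $\varepsilon\ge\tau/16\ge\frac1{16}\sqrt{\ln b/(120n)}$, a contradiction. ■

**Corollary 1.** *For sufficiently large $n$, let the functions $g_i(\boldsymbol m_{-i})$ take values in any finite set, and suppose $\Pr[E_z]\le n^{-1/5}$ for every $z$. Then $\varepsilon\ge\frac1{450}\sqrt{\ln n/n}$.*

*Proof:* We may assume $\varepsilon\le n^{-1/5}$. Give each value $z$ weight $\Pr[E_z]$, and place the values successively into the lightest of $b=\lceil n^{1/5}\rceil$ classes. Replace each $g_i$ by its class. Disagreement does not increase, and agreement on any one class has probability at most $1/b+n^{-1/5}+\varepsilon\le b^{-1/2}$. Apply Lemma 4. ■

**Theorem 5.** *For sufficiently large $n$, and for all $w$, $k$ and $T\ge2$,*
$$L(n,\infty)\ge\frac1{450}\sqrt{\frac{\ln n}n},\qquad D(n,\infty)\ge\frac1{350}\sqrt{\frac{\ln\min(k,n)}n}.$$

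*Proof:* At a fixed joint observation, the private randomness of agent $i$ amounts to a random response table. Attach that table to the message of the next agent, cyclically. Each action is then a function of the other agents' messages.

For $L$, use the naming problem with a single observation. A policy has value
$$(1-\varepsilon)^2-\sum_z\Pr[E_z]^2\le1-\varepsilon-\max_z\Pr[E_z]^2.$$
Either the last term exceeds $n^{-2/5}$ or Corollary 1 applies. Letting $N\to\infty$ proves the bound.

For $D$, put $b=\min(k,\lceil n^{1/3}\rceil)$. Let the target make all agents play one common uniform action in $[b]$. Replacing actions outside $[b]$ by 1 does not increase the error $\eta$ of a policy.

If $\eta<\frac1{200}\sqrt{\ln b/n}$, then $\Pr[E_z]\le1/b+\eta\le1.02/b\le b^{-1/2}$ and $\varepsilon\le\eta$. This contradicts Lemma 4. Finally, $\ln b\ge\frac13\ln\min(k,n)$. ■

Together, the five theorems give the minimum required sizes.

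**Corollary 2.** *Fix $w$, $k$, $T\ge2$ and $q\in\mathbb N\cup\{\infty\}$, and let $n\to\infty$.*

1. *$L(n,q)\to0$ if and only if $q\ge w+1$. In that case $L(n,q)=\Theta(\sqrt{\log n/n})$, with constants depending only on $w$ and $T$.*
2. *$D(n,q)\to0$ if and only if $q\ge w(k+1)$. In that case $D(n,q)=\Theta(\sqrt{\log k/n})$, with absolute constants once $n$ is large in terms of $k$.*

## 5 Discussion

The experiments in [1] found that extra messages improved SL on a two-agent problem with three observations per agent. Theorems 1 and 3 show that, in a large team, one extra message can raise the optimal value by a constant. This mechanism does not operate with two agents.

**Fact 2.** *For $n=2$, every joint rule induced on SL is induced with $|M_i|=|\Omega_i|$.*

*Proof:* Given $\boldsymbol o$, the action $a_1$ depends only on $m_2$ and private coins, and $a_2$ only on $m_1$ and private coins. The actions are therefore independent. After exchanging observations, each agent can sample its own marginal. ■

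So the gain observed in [1] beyond three messages does not come from a larger set of joint rules.

Corollary 1 also has a graph-theoretic consequence. The *integrity* of the $n$-dimensional hypercube is the minimum, over vertex sets $S$, of $|S|$ plus the size of the largest component left after deleting $S$. Balogh, Mészáros and Wagner [11] proved that it is $O(2^n\sqrt{\log n/n})$.

**Fact 3.** *The integrity of the $n$-dimensional hypercube is $\Theta(2^n\sqrt{\log n/n})$.*

*Proof:* Let $S$ attain the integrity $\eta2^n$, and let $\boldsymbol m$ be a uniform vertex. Each $\boldsymbol m_{-i}$ specifies an edge. Let $g_i$ be the component of an endpoint outside $S$, or a dummy value if both endpoints lie in $S$.

All $g_i$ agree outside $S$. Hence $\varepsilon\le\eta$ and $\Pr[E_z]\le\eta$ for every $z$. Either $\eta>n^{-1/5}$ or Corollary 1 applies, and both cases give the lower bound. ■

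## 6 Conclusions and Future Work

A large team on SL can generate its own correlation, although no message reaches every agent. It needs $w+1$ messages to approach the best memoryless value, and $w(k+1)$ to approach every memoryless rule. The remaining error has the same order as with unlimited messages.

Three questions remain open. We have not determined the leading constants, or the dependence of the value loss on $w$ and $T$. The lower bound for $D$ stops growing at $k=n$, so the order of the error for superpolynomially many actions is unresolved. Finally, in Signal Learning with Messages [1], a coin can be echoed back to its sender one step later, and the minimum sizes there may be different.
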